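# A Short Proof of the Semi-Metrification of the Dynamic Time Warping Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain proved that identifying time series at dynamic time warping (dtw) distance zero yields a warping-invariant semi-metric, which equals the dtw-distance of condensed forms. This article derives the full result from one inequality: expanding two time series cannot lower their dtw-distance. Applied to condensed forms, the inequality evaluates the quotient distance. Applied to a common expansion, it shows that the quotient exists. The proof is self-contained and needs only one operation on warping paths.

## 1 Introduction

The dtw-distance compares time series that evolve at different speeds [7]. It can vanish on distinct time series, and it violates the triangle inequality. The usual passage from a pseudo-metric to a metric is therefore unavailable, since that passage uses the triangle inequality to show that having distance zero is transitive.

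Jain [3] showed that the quotient can nevertheless be formed, and determined its distance (see also [4]). His proof uses prime factorizations of words, warping walks, warping matrices, and pullbacks of warping functions. Transitivity also follows from weak triangle inequalities ([6] for equal lengths, [2, Lemma 17] in general), at the price of composing two warping paths.

The shortest earlier route we know is to combine two results from other contexts. Brill et al. [1, Prop. 1] show that condensing a time series does not increase its dtw-distances. Wang [8, Lemma 3.2(i)] shows that the dtw-distance vanishes exactly when the condensed forms agree. This route takes three different arguments about paths: repairing a path after an element is deleted, concatenating paths built run by run, and tracking run indices along a path of cost zero. We need only the first kind:

*1. We prove monotonicity under expansions by mapping an optimal path once.*

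The inequality is from [3]. The idea of projecting a path and dropping repeated points appears there in matrix form, and in special cases in [1] and [8, Lemma 3.2(iv)]. We include a direct proof, without induction or case distinctions.

*2. We obtain the equivalence relation from the same inequality.*

Two expansions of one time series have a common expansion $z$, so their dtw-distance is at most that of $z$ to itself. This step is the simplification. It replaces the pullbacks of [3], the composition of paths in [2], and the concatenation of paths in [8]. It extends an argument that [3] uses when one of the two series is an expansion of the other. Treating the dtw-distance through expansions is itself standard [3, 5].

Section 2 fixes the definitions and states the theorems. Section 3 contains the entire proof, and Section 4 concludes.

## 2 Results

We use the terminology of [3].

### 2.1 The DTW-Distance

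Let $\mathcal T$ be the set of *time series*, that is, of non-empty finite real sequences, and let $|x|$ be the length of $x\in\mathcal T$. A *warping path* for $x$ and $y$ is a sequence $p$ of index pairs that leads from $(1,1)$ to $(|x|,|y|)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. Its *cost* and the *dtw-distance* are
$$
C_p(x,y)=\sum_{(i,j)\in p}(x_i-y_j)^2,\qquad \delta(x,y)=\min_p\sqrt{C_p(x,y)}.
$$
A path attaining the minimum is *optimal*. The function $\delta$ is non-negative and symmetric, and the diagonal path gives $\delta(x,x)=0$.

### 2.2 Warping-Invariance

Write $a^r$ for a block of $r$ copies of $a$. An *expansion* of $x=(x_1,\dots,x_n)$ is a concatenation of blocks
$$
u=x_1^{\alpha_1}\cdots x_n^{\alpha_n}
$$
with positive integers $\alpha_1,\dots,\alpha_n$. We then write $x\prec u$ and call $x$ a *compression* of $u$. A time series is *irreducible* if it has no shorter compression, or equivalently, if no two adjacent elements are equal. A *condensed form* of $x$ is an irreducible compression of $x$. Lemma 2 confirms that there is exactly one, denoted by $x^*$.

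A function $d$ on $\mathcal T\times\mathcal T$ is *warping-invariant* if $d(x,y)=d(x',y')$ whenever $x,x'$ have a common compression and $y,y'$ have a common compression.

**Example 1.** Let $x=(0)$, $x'=(0,0)$ and $y=(1)$. Then $x\prec x'$, but $\delta(x,y)=1$ and $\delta(x',y)=\sqrt2$. Thus $\delta$ is not warping-invariant.

### 2.3 Approach and Results

*Warping identification* is the relation $x\sim y$ defined by $\delta(x,y)=0$. Put $[x]=\{y\in\mathcal T: y\sim x\}$ and $\mathcal T^*=\{[x]:x\in\mathcal T\}$. The *quotient distance* on $\mathcal T^*$ and its *canonical extension* to $\mathcal T$ are
$$
\delta^*([x],[y])=\inf_{u\in[x]}\ \inf_{v\in[y]}\delta(u,v),\qquad \delta^\sim(x,y)=\delta^*([x],[y]).
$$
A *semi-metric* is a non-negative symmetric function that vanishes exactly on pairs of equal points. We prove the main results of [3]:

- Warping identification is an equivalence relation, and $[x]$ is the set of expansions of $x^*$ (**Proposition 4**).
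- The quotient distance is a well-defined semi-metric with $\delta^*([x],[y])=\delta(x^*,y^*)$ (**Theorem 5**).
- Its canonical extension is warping-invariant (**Theorem 6**).

In [3], the equivalence relation comes first and monotonicity later. We reverse this order, so that monotonicity can be used twice.

## 3 Semi-Metrification via Common Expansions

This section relies only on the definitions above.

### 3.1 Condensed Forms

For any finite sequence $x$, let $x^*$ be the result of deleting every element that equals its predecessor in $x$.

**Lemma 2.** *Let $x,u\in\mathcal T$. If $x\prec u$, then $u^*=x^*$. Moreover, $x^*$ is the unique condensed form of $x$.*

*Proof.* In a block $x_i^{\alpha_i}$ of $u$, all copies after the first are deleted. The first copy is deleted exactly when $i>1$ and $x_i=x_{i-1}$. Hence $u^*=x^*$.

The series $x^*$ keeps one element from each maximal constant segment of $x$, so it is an irreducible compression of $x$. Any irreducible $w\prec x$ satisfies $w=w^*=x^*$. ∎

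### 3.2 Monotonicity

**Proposition 3.** *If $x\prec u$ and $y\prec v$, then $\delta(x,y)\le\delta(u,v)$.*

*Proof.* Write $u=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$, and let $f(i)$ be the number of the block containing position $i$. Then $u_i=x_{f(i)}$, and $f$ rises from $1$ to $|x|$ by steps $0$ or $1$. Define $g$ likewise, with $v_j=y_{g(j)}$.

Take an optimal path $p$ for $u$ and $v$, and replace each point $(i,j)$ by $(f(i),g(j))$. The resulting sequence $q$ leads from $(1,1)$ to $(|x|,|y|)$ by steps in $\{0,1\}^2$. Deleting repeated points removes the zero steps, so $q^*$ is a warping path for $x$ and $y$. The deleted points have non-negative cost, whence
$$
\delta(x,y)^2\le C_{q^*}(x,y)\le\sum_{(i,j)\in p}\bigl(x_{f(i)}-y_{g(j)}\bigr)^2=\delta(u,v)^2. \qquad ∎
$$

### 3.3 The Quotient Space

**Proposition 4.** *For $x,y\in\mathcal T$, these conditions are equivalent:*

1. $\delta(x,y)=0$.
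2. $x^*=y^*$.
3. *$x$ and $y$ have a common compression.*

*Consequently, $\sim$ is an equivalence relation and $[x]=\{y\in\mathcal T: x^*\prec y\}$.*

*Proof.* (1) ⇒ (2). Read along a warping path, the values $x_i$ form an expansion of $x$ and the values $y_j$ form an expansion of $y$. If the cost is zero, both are the same series $z$. Lemma 2 gives $x^*=z^*=y^*$.

(2) ⇒ (3). The series $x^*=y^*$ is a common compression.

(3) ⇒ (1). Write $x=w_1^{\alpha_1}\cdots w_k^{\alpha_k}$ and $y=w_1^{\beta_1}\cdots w_k^{\beta_k}$. Then
$$
z=w_1^{\alpha_1\beta_1}\cdots w_k^{\alpha_k\beta_k}
$$
is an expansion of both: take $\beta_t$ copies of each element in block $t$ of $x$, or $\alpha_t$ copies of each element in block $t$ of $y$. Proposition 3 gives $\delta(x,y)\le\delta(z,z)=0$.

By (2), the relation $\sim$ is an equivalence relation, and every $y\in[x]$ satisfies $x^*=y^*\prec y$. Conversely, if $x^*\prec y$, then $x^*$ is a common compression of $x$ and $y$, so $y\in[x]$. ∎

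**Theorem 5.** *The quotient distance $\delta^*$ is a well-defined semi-metric on $\mathcal T^*$, and for all $x,y\in\mathcal T$,*
$$
\delta^*([x],[y])=\delta(x^*,y^*).
$$

*Proof.* By Proposition 4, the infimum defining $\delta^*([x],[y])$ ranges over all expansions $u$ of $x^*$ and $v$ of $y^*$. By Proposition 3, it is attained at $u=x^*$ and $v=y^*$. This proves the formula, whose right side depends only on the two classes.

Non-negativity and symmetry are inherited from $\delta$. Since $x^*\in[x]$ and $y^*\in[y]$,
$$
\delta^*([x],[y])=0\iff x^*\sim y^*\iff[x]=[y]. \qquad ∎
$$

### 3.4 Warping-Invariance

**Theorem 6.** *The function $\delta^\sim$ is warping-invariant.*

*Proof.* The value $\delta^\sim(x,y)$ depends only on $[x]$ and $[y]$. By Proposition 4, time series with a common compression lie in the same class. ∎

## 4 Conclusion

Both the existence of the quotient space and the formula for its distance follow from monotonicity under expansions. The proof uses three properties of the local cost $(a-b)^2$: it is non-negative, it is symmetric, and it vanishes exactly when $a=b$. It therefore applies unchanged to sequences over any set with such a cost, including multivariate time series.

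## References

[1] M. Brill, T. Fluschnik, V. Froese, B. Jain, R. Niedermeier, and D. Schultz. Exact mean computation in dynamic time warping spaces. arXiv:1710.08937, 2017.

[2] M. Buchin, A. Driemel, K. van Greevenbroek, I. Psarros, and D. Rohde. Approximating length-restricted means under dynamic time warping. arXiv:2112.00408, 2021.

[3] B.J. Jain. Semi-metrification of the dynamic time warping distance. arXiv:1808.09964, 2018.

[4] B.J. Jain. Making the dynamic time warping distance warping-invariant. arXiv:1903.01454, 2019.

[5] W. Kuszmaul. Dynamic time warping in strongly subquadratic time: Algorithms for the low-distance regime and approximate evaluation. arXiv:1904.09690, 2019.

[6] D. Lemire. Faster retrieval with a two-pass dynamic-time-warping lower bound. *Pattern Recognition*, 42(9):2169–2180, 2009.

[7] H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 26(1):43–49, 1978.

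[8] J. Wang. Fine-grained hardness of approximating dynamic time warping. arXiv:2610.09233, 2026.
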